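# LIPSCHITZIAN SELECTIONS FOR UNDERDETERMINED VARIATIONAL INEQUALITIES AND EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium constraints with smooth data and more unknowns than equations. The equilibrium part is finite-dimensional and is generated by a convex set that is $C^2$-cone reducible together with its normal cones. This covers polyhedra, second-order cones, semidefinite cones, and their products. The coderivative qualification condition used in optimality theory is known to characterize metric regularity of such systems. We prove that it yields a *single-valued Lipschitzian selection* of solutions through the reference point, with controls in any convex subset of a Banach space. For finite-dimensional cone reducible control sets, it also forces the solution set to have the expected dimension near each qualified solution. On an open dense set of these solutions, the system becomes *strongly regular* after linear equations are added. For affine data over polyhedra, lower semicontinuity of the solution map gives a global continuous piecewise affine selection. These results carry the theorem of Dontchev and Rockafellar, and for the above sets that of Ma and Sun, from square to underdetermined systems.

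**Mathematics Subject Classifications (2020):** 49J53, 49J40, 90C31, 90C33, 54C65.

**Key words:** variational analysis, equilibrium constraints, coderivatives, metric regularity, strong regularity, implicit functions, Lipschitzian selections.

## 1 Introduction

This paper concerns the constraint systems of *mathematical programs with equilibrium constraints* (MPEC). A basic system of this kind is

$$p\in f(x,y)+N(y;S),\qquad x\in\Omega, \tag{1.1}$$

where $S\subset\mathbb R^m$ and $\Omega$ are convex, $f$ is smooth, and $p$ is a perturbation. Both the control $x$ and the state $y$ are unknown, so the system is *underdetermined*.

Mordukhovich [14, Section 5] obtained lower and upper subdifferential optimality conditions for such programs under coderivative qualification conditions. At a solution $(\bar x,\bar y)$ of (1.1) for $p=0$, with $\bar v:=-f(\bar x,\bar y)$, they amount to

$$\big[\,0\in\nabla f(\bar x,\bar y)^*u+N(\bar x;\Omega)\times D^*N(\cdot\,;S)(\bar y,\bar v)(u)\,\big]\Longrightarrow u=0. \tag{1.2}$$

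We ask what this standard condition says about the solutions of (1.1).

For smooth equations, the corresponding condition is surjectivity of the derivative. It gives an implicit function and a solution manifold of the expected dimension. In contrast, (1.2) is known to characterize *metric regularity*, which in general gives neither. The mapping $z\mapsto z^2/|z|$ of the complex plane is metrically regular but has no continuous right inverse near zero. The homogeneous extension of the Hopf fibration is a metrically regular mapping $\mathbb R^4\to\mathbb R^3$ with an isolated zero. Accordingly, the implicit programming approach to MPEC [16] rests on a separate assumption, Robinson's *strong regularity* [17].

For *square* systems, where $x$ is absent, the two regularity properties often coincide. Dontchev and Rockafellar [6] proved this for polyhedral $S$; see [8, 15] for related global results. Karush–Kuhn–Tucker systems of semidefinite and second-order cone programs at local minimizers were treated in [4, 5]. Ma and Sun [12] recently settled the case of all $C^2$-cone reducible sets. Orientation and index arguments, on which [6, 12] rely, need equal dimensions. The conclusion itself fails for underdetermined systems: under (1.2), solution sets may branch and may be disconnected.

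Existing selection theorems do not apply either. Those of Bartle–Graves and Michael type [2, 7, 13] start from convex values. The selection and manifold theorems of [1, 10] impose rank conditions on convexified Jacobians. These exclude even the equation $|y_1|-|y_2|=p$, which is a metrically regular complementarity system.

Call $S$ *fully reducible* if $S$ and all its normal cones are $C^2$-cone reducible. For such $S$, our main results specialize to (1.1) as follows.

- Condition (1.2) implies that (1.1) has a Lipschitzian solution $(x(p),y(p))$ for small $p$, equal to $(\bar x,\bar y)$ at $p=0$. Here $\Omega$ is any convex subset of a Banach space (Theorem 4.2).
- Let $\Omega$ be finite-dimensional and cone reducible. Under (1.2), each solution set is, near $(\bar x,\bar y)$, the closure of a Lipschitz manifold of dimension $\dim\Omega$. At every point of this manifold the system can be completed to a strongly regular one (Theorem 4.1).
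- Let $\Omega$ be a polyhedron and $S$ a product of polyhedra, second-order cones and semidefinite cones. Then (1.2) is *equivalent* to the existence of local selections through all nearby solutions with a common Lipschitz constant (Theorem 4.3).
- Let $f$ be affine and $\Omega,S$ polyhedra. If the solution map is lower semicontinuous, it has a global continuous piecewise affine selection (Theorem 4.4).

To our knowledge, these statements are new even for linear complementarity constraints. Our class of sets is narrower than that of [12], and we claim no novelty for square variational inequalities.

The central step shows that a qualified homogeneous complementarity system with more unknowns than equations has a nonzero solution. Moving to such solutions lowers the degeneracy until a square system remains. Homogeneity then carries the local inverse of that system back to the reference point.

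Section 2 introduces the sets under consideration. Section 3 treats homogeneous and square systems. Section 4 contains the main theorems, and Section 5 applies them to MPEC and gives two examples that mark their limits.

We write $K^\circ$ for the polar of a cone, $T(z;\Gamma)$ for the contingent cone, and $\widehat N(z;\Gamma)$ and $N(z;\Gamma)$ for the Fréchet and limiting normal cones. The symbol $D^*$ denotes the limiting coderivative, and $\partial^2\psi:=D^*\partial\psi$. Polyhedra are convex, and finite-dimensional spaces are Euclidean.

## 2 Preliminaries

Let $\Gamma\subset\mathbb R^N$ be closed, and let $h\colon\mathbb R^N\to\mathbb R^k$ be strictly differentiable at $z\in\Gamma$. We say that $h$ is *qualified on $\Gamma$ at $z$* if

$$\nabla h(z)^*\lambda\in N(z;\Gamma)\Longrightarrow\lambda=0. \tag{2.1}$$

For $\Gamma=\Omega\times\operatorname{gph}N(\cdot\,;S)$ and $h(x,y,v)=f(x,y)+v$, this is (1.2). If $h$ is $C^1$, then (2.1) persists at nearby points. By the Mordukhovich criterion [19, Theorem 9.43], (2.1) holds if and only if there is $\kappa>0$ with

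$$\operatorname{dist}\big(z';\Gamma\cap h^{-1}(p)\big)\le\kappa\|h(z')-p\| \tag{2.2}$$

for all $z'\in\Gamma$ near $z$ and $p$ near $h(z)$.

Suppose that $\Gamma=T$ is a cone and $h=H$ is linear and qualified at $0$. Then $H$ is qualified everywhere on $T$, because $N(\zeta;T)\subset N(0;T)$. By homogeneity, (2.2) holds globally, and so $HT=\mathbb R^k$.

We call $h$ *strongly regular on $\Gamma$ at $z$* if it maps a relatively open neighborhood of $z$ in $\Gamma$ bijectively onto an open set, with a Lipschitzian inverse.

For a closed convex cone $K\subset\mathbb R^m$ put

$$\Theta_K:=\operatorname{gph}N(\cdot\,;K)=\{(u,v)\in K\times K^\circ\mid\langle u,v\rangle=0\}.$$

By Moreau's decomposition, $(u,v)\mapsto u+v$ is a bi-Lipschitz mapping of $\Theta_K$ onto $\mathbb R^m$. A *model cone* is the image of $Q\times\Theta_K$ under an injective linear mapping, where $Q$ is another closed convex cone. Its Hausdorff dimension is $\dim Q+m$. We allow $m=0$.

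**Definition 2.1 (complementarity manifolds).** A closed set $\Gamma\subset\mathbb R^N$ is a *complementarity manifold of dimension $D$* if every $z\in\Gamma$ has a *chart*. This means a model cone $T$ of dimension $D$ and a $C^1$ diffeomorphism $\chi$ of an open neighborhood $V$ of $0\in\mathbb R^N$ onto a neighborhood of $z$ such that

$$\chi(0)=z,\qquad\chi(T\cap V)=\Gamma\cap\chi(V).$$

After a linear change of $T$, we always assume that $\nabla\chi(0)=I$. Then $T=T(z;\Gamma)$ and $N(z;\Gamma)=N(0;T)$. Finite products of complementarity manifolds are complementarity manifolds.

A nonempty closed convex set is *$C^2$-cone reducible*, briefly *cone reducible*, if near each of its points a $C^2$ diffeomorphism maps it onto a closed convex cone and sends that point to $0$; see [3, Definition 3.135] and [12, Lemma 2.8]. Such a set is a complementarity manifold with $m=0$.

Polyhedra, convex bodies with $C^2$ boundary, second-order cones, and semidefinite cones are cone reducible; see [3, Section 3.4.4] for the last case. Their normal cones are polyhedral or are linear copies of second-order or semidefinite cones. Hence all these sets and their products are fully reducible. So are the epigraphs of polyhedral convex functions, of the Euclidean norm, and of the largest eigenvalue.

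**Proposition 2.2 (graphs of normal cone and subdifferential mappings).**

(i) *If $S\subset\mathbb R^m$ is fully reducible, then $\operatorname{gph}N(\cdot\,;S)$ is a complementarity manifold of dimension $m$.*

(ii) *The same holds for $\operatorname{gph}\partial\psi$ if $\psi$ is a proper convex function on $\mathbb R^m$ with a fully reducible epigraph.*

**Proof.** For (i) we apply twice the lifting of a reduction used in [12]. Take $\bar v\in N(\bar y;S)$, and let $\Phi$ reduce $S$ at $\bar y$ to a cone $K$. The $C^1$ diffeomorphism

$$(y,v)\mapsto\big(\Phi(y),(\nabla\Phi(y)^*)^{-1}v\big)$$

maps $\operatorname{gph}N(\cdot\,;S)$ locally onto $\Theta_K$ and sends $(\bar y,\bar v)$ to a point $(0,v')$. Exchanging the two components turns $\Theta_K$ into $\operatorname{gph}N(\cdot\,;K^\circ)$ and this point into $(v',0)$. The cone $K^\circ$ is linearly isomorphic to $N(\bar y;S)$, so it reduces at $v'$ to a cone $K'$. The second lifting takes us to $\Theta_{K'}$ near $(0,0)$.

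For (ii), apply (i) to $\operatorname{epi}\psi$ and write the points of the resulting manifold as $(y,r,v,\tau)$. Its section by $\tau=-1$ is

$$\Lambda=\{(y,\psi(y),v,-1)\mid v\in\partial\psi(y)\}.$$

Take a chart $(\chi,T)$ at $(\bar y,\psi(\bar y),\bar v,-1)$ and put $e:=(0,0,\bar v,-1)$. Both $e$ and $-e$ belong to $T$, so $T+\mathbb Re=T$ by (2.3) below.

Write $\tau(\chi(\zeta))=-1+\tau(\zeta)+\rho(\zeta)$, where $\rho(0)=0$ and $\nabla\rho(0)=0$. The local diffeomorphism $\Psi(\zeta):=\zeta-\rho(\zeta)e$ preserves $T$. Thus $\chi\circ\Psi^{-1}$ maps $T_0:=T\cap\{\tau=0\}$ locally onto $\Lambda$. The set $T_0$ is a linear copy of $T/\mathbb Re$, hence a model cone of dimension $m$.

On $\Lambda$ we have

$$\langle\bar v,y-\bar y\rangle\le\psi(y)-\psi(\bar y)\le\langle v,y-\bar y\rangle.$$

Therefore the projection $(y,r,v,\tau)\mapsto(y,v)$ maps $\Lambda$ homeomorphically onto $\operatorname{gph}\partial\psi$. It is injective on $\operatorname{span}T_0$, where $r=\langle\bar v,y\rangle$ and $\tau=0$. Its composition with $\chi\circ\Psi^{-1}$ is thus an immersion of $\operatorname{span}T_0$ near $0$. Extending this immersion to a local diffeomorphism of $\mathbb R^{2m}$ gives the required chart. $\square$

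Splitting off the lineality spaces of $Q$, $K$ and $K^\circ$, we can write every model cone as

$$T=E\oplus J(Q\times\Theta_K),\qquad Q,\ K,\ K^\circ\ \text{pointed}. \tag{2.3}$$

Here $E$ is a subspace, and $J$ is an injective linear mapping whose range meets $E$ only at $0$. In this representation $K$ has nonempty interior and $E=T\cap(-T)=:\operatorname{lin}T$. Since $T+E=T$, we have $N(0;T)\subset E^\perp$.

The *depth* of a point $z$ in a complementarity manifold $\Gamma$ of dimension $D$ is $D-\dim\operatorname{lin}T(z;\Gamma)$.

**Lemma 2.3 (passage to the tangent cone).** *Let $(\chi,T)$ be a chart of a complementarity manifold $\Gamma$ of dimension $D$ at a point $z$ of depth $r$, and let $E=\operatorname{lin}T$.*

(i) *The cone $T$ is a complementarity manifold of dimension $D$. Points of $E$ have depth $r$, points of $T\setminus E$ have smaller depth, and $\chi$ preserves depth.*

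(ii) *Let $h$ be strictly differentiable at $z$ with $H=\nabla h(z)$. Suppose that $H$ has an $\ell$-Lipschitzian right inverse $\sigma\colon\mathbb R^k\to T$ with $\sigma(0)=0$. Then, for every $\ell'>\ell$, the mapping $h$ has an $\ell'$-Lipschitzian right inverse $s$ near $h(z)$, with values in $\Gamma$ and $s(h(z))=z$. If $H$ is also injective on $T$, then $h$ is strongly regular at $z$.*

**Proof.** Charts of $\Gamma$ near $z$, composed with $\chi^{-1}$, give charts of $T$ near $0$. Dilations give charts at its other points. Diffeomorphisms transform tangent cones linearly and so preserve depth. If $\zeta\in E$, then $T(\zeta;T)=T$. If $\zeta\in T\setminus E$, then $T(\zeta;T)$ contains the larger subspace $E+\mathbb R\zeta$. This proves (i).

In (ii), the mapping $g:=h\circ\chi\circ\sigma$ is strictly differentiable at $0$ with derivative $I$. By the inverse function theorem for strictly differentiable mappings [7, Chapter 1], it has a local inverse with Lipschitz modulus one at $h(z)$. Put $s:=\chi\circ\sigma\circ g^{-1}$. If $H$ is injective on $T$, then $\sigma$ is a homeomorphism onto $T$, and $s$ maps onto a neighborhood of $z$ in $\Gamma$. $\square$

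## 3 Homogeneous and Square Systems

The first theorem holds for arbitrary model cones and needs no reducibility. Its proof joins multipliers of convex pieces of the constraint set by a fixed point argument. Harder [9] used a related idea to derive stationarity conditions over the nonnegative orthant.

**Theorem 3.1 (dimension count for homogeneous systems).** *Let $T$ be a model cone of dimension $D$, written as in (2.3), and let a linear mapping $H$ into $\mathbb R^k$ be qualified on $T$ at $0$. Then*

$$\dim(E\cap\ker H)\le D-k. \tag{3.1}$$

*If $T\cap\ker H\subset E$, then equality holds in (3.1) and $Q=\{0\}$.*

**Proof.** Let $Q\subset\mathbb R^n$ and $K\subset\mathbb R^m$. Put $W:=(HE)^\perp$, let $P$ be the orthogonal projection onto $W$, and write

$$H_1(q,u,v):=PHJ(q,u,v)=Cq+Au+Bv. \tag{3.2}$$

We have

$$\dim W=k-\dim E+\dim(E\cap\ker H),\qquad D=\dim E+\dim Q+m.$$

Since $HT=\mathbb R^k$, the linear mapping $H_1$ sends $Q\times\Theta_K$ onto $W$. Comparing Hausdorff dimensions gives $\dim W\le\dim Q+m$, which is (3.1).

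Now assume that $T\cap\ker H\subset E$. If $H_1\zeta=0$ for some $\zeta\in Q\times\Theta_K$, then $HJ\zeta=He$ with $e\in E$. Hence $J\zeta-e\in T\cap\ker H\subset E$ and $\zeta=0$. Thus

$$(Q\times\Theta_K)\cap\ker H_1=\{0\}. \tag{3.3}$$

It suffices to prove that $m\le\dim W$ and $Q=\{0\}$.

*Step 1: a consequence of qualification.* For $u\in K$ and $\lambda\in W$ we claim that

$$\big[\,C^*\lambda\in Q^\circ,\quad A^*\lambda\in N(u;K),\quad B^*\lambda\in N(u;K)^\circ\,\big]\Longrightarrow\lambda=0. \tag{3.4}$$

Let $(q',u',v')\to(0,u,0)$ in $Q\times\Theta_K$. The first two inclusions give $\langle C^*\lambda,q'\rangle\le0$ and $\langle A^*\lambda,u'-u\rangle\le0$. Since $v'\in N(u';K)$, all cluster points of $v'/\|v'\|$ lie in $N(u;K)$. The third inclusion therefore gives $\langle B^*\lambda,v'\rangle\le o(\|v'\|)$.

So $H_1^*\lambda$ is a Fréchet normal to $Q\times\Theta_K$ at $(0,u,0)$. As $H^*\lambda\perp E$, the vector $H^*\lambda$ is a Fréchet normal to $T$ at $J(0,u,0)$. Qualification yields $\lambda=0$.

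*Step 2: a continuous field of multipliers.* Consider the compact convex set

$$\Delta:=\{c=(q,u)\in Q\times K\mid\|c\|\le1\}.$$

For $c\in\Delta$, let $M(c)$ be the convex set of all $\lambda\in W$ such that

$$\langle\lambda,Bv\rangle<0\quad\text{for all }v\in N(u;K)\setminus\{0\}, \tag{3.5}$$

$$\langle\lambda,Cq+Au\rangle<0\quad\text{if }\|c\|=1. \tag{3.6}$$

The set $M(c)$ is nonempty. Indeed, $\mathbb R_+c\times N(u;K)$ is a pointed closed convex cone contained in $Q\times\Theta_K$. If it is trivial, then $M(c)=W$. Otherwise it has a compact convex base. By (3.3), the image of this base under $H_1$ omits $0$, and strict separation gives an element of $M(c)$.

Every $\lambda\in M(c)$ belongs to $M(c')$ for all $c'\in\Delta$ near $c$. For (3.5), this follows from the closed graph of $N(\cdot\,;K)$ and compactness of the unit sphere. For (3.6), it follows from continuity when $\|c\|=1$, and the condition is void near $c$ when $\|c\|<1$. A finite partition of unity now gives a continuous selection $\lambda(c)\in M(c)$ on $\Delta$.

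*Step 3: a perturbed variational inequality.* Fix any $(a,b)\in\mathbb R^n\times\mathbb R^m$ and put $\xi(c):=(C^*\lambda(c),A^*\lambda(c))$. For $\varepsilon>0$, apply Brouwer's theorem to the projection of $c+\xi(c)+\varepsilon(a,b)$ onto $\Delta$. We obtain $c_\varepsilon=(q_\varepsilon,u_\varepsilon)\in\Delta$ with

$$\xi(c_\varepsilon)+\varepsilon(a,b)\in N(c_\varepsilon;\Delta). \tag{3.7}$$

Let $c=(q,u)$ be a cluster point as $\varepsilon\downarrow0$. Then $\xi(c)\in N(c;\Delta)$. Since $0\in\Delta$, we have $\langle\xi(c),c\rangle\ge0$, and (3.6) forces $\|c\|<1$. Hence $\xi(c)\in Q^\circ\times N(u;K)$.

By (3.5) and (3.4), $\lambda(c)=0$. The strict inequality in (3.5) then shows that $N(u;K)=\{0\}$, that is, $u\in\operatorname{int}K$.

Consequently $\|c_\varepsilon\|<1$ and $u_\varepsilon\in\operatorname{int}K$ for some $\varepsilon>0$. By (3.7), the vector $\lambda:=\lambda(c_\varepsilon)/\varepsilon\in W$ satisfies

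$$C^*\lambda+a\in Q^\circ,\qquad A^*\lambda+b=0. \tag{3.8}$$

*Step 4: conclusion.* Since $b$ was arbitrary, $A^*$ maps $W$ onto $\mathbb R^m$. Thus $m\le\dim W$.

Suppose that $Q\ne\{0\}$. Choose $b=0$ and a vector $a$ that is strictly positive on $Q\setminus\{0\}$. The solution $\lambda$ of (3.8) has $A^*\lambda=0$, while $C^*\lambda$ is strictly negative on $Q\setminus\{0\}$. In particular $\lambda\ne0$. This contradicts (3.4) for $u\in\operatorname{int}K$. $\square$

We next treat square systems. For variational inequalities the following result is contained in [6, 12]. We need it on general complementarity manifolds, and we give a short inductive proof in the spirit of Robinson's work on normal maps [18].

**Theorem 3.2 (square systems).** *Let $\Gamma$ be a complementarity manifold of dimension $k$. If $h\colon\mathbb R^N\to\mathbb R^k$ is strictly differentiable and qualified at $z\in\Gamma$, then $h$ is strongly regular at $z$.*

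**Proof.** We use induction on the depth of $z$. Let $T=T(z;\Gamma)$ have the form (2.3), and let $H=\nabla h(z)$. It is enough to show that $H$ is injective on $T$. Its inverse is then Lipschitzian by the global form of (2.2), and Lemma 2.3(ii) applies.

By (3.1), $H$ is injective on $E$, which settles the case of depth zero. In general, Lemma 2.3(i) and the induction hypothesis show that $H$ is strongly regular on $T$ at each $\zeta\in T\setminus E$. Hence $H\zeta\ne0$, since otherwise $H$ would vanish on the ray through $\zeta$.

Theorem 3.1 now gives $Q=\{0\}$ and $\dim W=m$, in the notation of (3.2). For $e\in E$ and $\zeta\in\Theta_K$,

$$H(e+J\zeta)=\big(He+(I-P)HJ\zeta\big)+H_1\zeta\in HE\oplus W.$$

Up to a homeomorphism of its domain, $H$ is therefore the product of the identity of $HE$ and the mapping $H_1\colon\Theta_K\to W$.

It follows that $H_1$ is a local homeomorphism away from $0$. It is positively homogeneous and vanishes only at $0$. So it is a proper local homeomorphism, hence a covering, of $\Theta_K\setminus\{0\}\cong\mathbb R^m\setminus\{0\}$ onto $W\setminus\{0\}$. We check that it has one sheet.

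For $m\ge3$, the domain is connected and the target is simply connected. For $m=1$, surjectivity sends the two rays of $\Theta_K$ to opposite rays. For $m=2$, the set $\Theta_K$ consists of four pointed planar sectors, each mapped linearly onto a sector of angle less than $\pi$. The total angle is less than $4\pi$, so there is only one sheet. Thus $H_1$, and with it $H$, is injective. $\square$

## 4 Underdetermined Systems

We first describe the solution sets. Call $z$ a *split point* of $h$ on a complementarity manifold $\Gamma$ of dimension $D$ if there is a linear mapping $L\colon\mathbb R^N\to\mathbb R^{D-k}$ such that $(h,L)$ is strongly regular on $\Gamma$ at $z$.

**Theorem 4.1 (dense strong regularity).** *Let $\Gamma\subset\mathbb R^N$ be a complementarity manifold of dimension $D$, and let $U\subset\mathbb R^N$ be open. Let $h\colon U\to\mathbb R^k$ be $C^1$ and qualified at every point of $\Gamma\cap U$. Fix any $p$ and put $Z:=\Gamma\cap h^{-1}(p)$. Then the following hold:*

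(i) *The split points in $Z$ form a relatively open and dense subset of $Z$, which is a Lipschitz manifold of dimension $D-k$.*

(ii) *The other points of $Z$ are covered by countably many $C^1$ manifolds of dimension less than $D-k$.*

(iii) *If $Z$ has an isolated point, then $D=k$ and $h$ is strongly regular there.*

**Proof.** For $z\in Z$, write $T$, $E$ and $H$ for $T(z;\Gamma)$, $\operatorname{lin}T$ and $\nabla h(z)$. We first show that $z$ is a split point whenever

$$\dim(E\cap\ker H)=D-k. \tag{4.1}$$

Let $L$ be the orthogonal projection onto $E_0:=E\cap\ker H$. Suppose that $H^*\lambda+\eta\in N(z;\Gamma)$ with $\eta\in E_0$. Since $N(z;\Gamma)\subset E^\perp$, taking the inner product with $\eta$ gives $\eta=0$, and then $\lambda=0$. So $(h,L)$ is qualified at $z$. It is strongly regular by Theorem 3.2.

To prove density, let $O$ be an open set meeting $Z$, and choose $z\in Z\cap O$ of least depth. We claim that $T\cap\ker H\subset E$ at this point.

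Otherwise take $\zeta\in(T\cap\ker H)\setminus E$ and a chart $\chi$ at $z$. Then $h(\chi(t\zeta))=p+o(t)$ as $t\downarrow0$. By (2.2), there are $\zeta_t\in T$ with

$$\zeta_t=t\zeta+o(t),\qquad\chi(\zeta_t)\in Z. \tag{4.2}$$

For small $t$ we have $\zeta_t\notin E$ and $\chi(\zeta_t)\in O$. By Lemma 2.3(i), $\chi(\zeta_t)$ has smaller depth than $z$, a contradiction.

The claim and Theorem 3.1 give (4.1), so $O$ contains a split point of $Z$. Split points form an open set by definition. Near one of them, $Z$ has the bi-Lipschitz parametrization $t\mapsto(h,L)^{-1}(p,t)$. This proves (i), and (iii) follows.

Now let $z\in Z$ be a nonsplit point of depth $r$. By (3.1) and the first paragraph, $j:=\dim(E\cap\ker H)<D-k$. Near $z$, the points of depth $r$ form the $C^1$ manifold $\chi(E\cap V)$. On it, the composition of $h$ with the orthogonal projection onto $HE$ is a submersion at $z$. Hence the points of $Z$ of depth $r$ near $z$ lie in a $C^1$ manifold of dimension $j$. Choosing a countable subcover for each $r$ proves (ii). $\square$

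The reference point need not be a split point. Nevertheless, a Lipschitzian selection passes through it.

**Theorem 4.2 (Lipschitzian implicit functions).** *Let $\mathcal P$ and $X$ be Banach spaces, let $\Omega\subset X$ be convex, and let $\Gamma\subset\mathbb R^N$ be a complementarity manifold. Let $h\colon\mathcal P\times X\times\mathbb R^N\to\mathbb R^k$ vanish and be strictly differentiable at $(\bar p,\bar x,\bar z)\in\mathcal P\times\Omega\times\Gamma$. Assume that its partial derivatives there satisfy*

$$\big[\,\nabla_xh^*\lambda\in N(\bar x;\Omega),\quad\nabla_zh^*\lambda\in N(\bar z;\Gamma)\,\big]\Longrightarrow\lambda=0. \tag{4.3}$$

*Then there is a Lipschitzian mapping $p\mapsto(x(p),z(p))\in\Omega\times\Gamma$, defined near $\bar p$, such that*

$$h(p,x(p),z(p))=0,\qquad(x(\bar p),z(\bar p))=(\bar x,\bar z).$$

**Proof.** *Step 1: right inverses on tangent cones.* Let $T$ be a tangent cone of a complementarity manifold, and let a linear mapping $H$ be qualified on $T$ at $0$. By Lemma 2.3(i), Theorem 4.1 applies to $H$ on $T$. Thus $T\cap\ker H$ contains a split point.

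This provides $\delta>0$ and a Lipschitzian mapping $s_0$ of $\{\|q\|\le\delta\}$ into $T$ with $Hs_0(q)=q$. In general $s_0(0)\ne0$. As in the Bartle–Graves theory, we extend its boundary values homogeneously:

$$\sigma(q):=\frac{\|q\|}{\delta}\,s_0\Big(\frac{\delta q}{\|q\|}\Big)\quad(q\ne0),\qquad\sigma(0):=0. \tag{4.4}$$

The homogeneous extension of a Lipschitzian mapping on a sphere is globally Lipschitzian. Moreover, $\sigma(q)\in T$ and $H\sigma(q)=q$ for all $q\in\mathbb R^k$.

By Lemma 2.3(ii), any mapping that is strictly differentiable and qualified at a point of a complementarity manifold therefore has a Lipschitzian local right inverse through that point.

*Step 2: reduction of $\Omega$.* The unit vectors $\lambda$ with $\nabla_zh^*\lambda\in N(\bar z;\Gamma)$ form a compact set. By (4.3), for each of them there is $x\in\Omega$ with $\langle\nabla_xh^*\lambda,x-\bar x\rangle>0$. By compactness, finitely many points $x_1,\dots,x_j\in\Omega$ suffice. Hence

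$$(t,z)\mapsto h\Big(\bar p,\ \bar x+\sum_{i=1}^jt_i(x_i-\bar x),\ z\Big)$$

is qualified at $(0,\bar z)$ on the complementarity manifold $\mathbb R^j_+\times\Gamma$. For small $t\ge0$, the second argument lies in $\Omega$. Step 1 gives a Lipschitzian mapping $s$ into $\Omega\times\Gamma$ with $s(0)=(\bar x,\bar z)$ and $h(\bar p,s(q))=q$ for small $q$.

*Step 3: the parameter.* The function $h(p,x,z)-h(\bar p,x,z)$ has strict derivative $(\nabla_ph,0,0)$ at the reference point. Since $s$ is Lipschitzian, the mapping $(p,q)\mapsto h(p,s(q))$ has strict derivative $(\nabla_ph,I)$ at $(\bar p,0)$. The contraction principle yields a Lipschitzian $q(p)$ with $q(\bar p)=0$ and $h(p,s(q(p)))=0$. Put $(x(p),z(p)):=s(q(p))$. $\square$

For the standard cones, the selections can be given a common Lipschitz constant. This turns the theorem into a characterization.

**Theorem 4.3 (characterization of metric regularity).** *Let $\Gamma=\Omega\times\operatorname{gph}N(\cdot\,;S)$, where $\Omega$ is a polyhedron and $S$ is a finite product of polyhedra, second-order cones, and semidefinite cones. Let $h$ be $C^1$ around $\bar z\in\Gamma$. The following are equivalent:*

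(a) *$h$ is qualified, that is, metrically regular, on $\Gamma$ at $\bar z$.*

(b) *There is $\ell>0$ such that, for each $z\in\Gamma$ near $\bar z$, the mapping $h$ has an $\ell$-Lipschitzian right inverse $s_z$ on some neighborhood of $h(z)$, with values in $\Gamma$ and $s_z(h(z))=z$.*

**Proof.** Up to orthogonal transformations, $\Gamma$ has only finitely many tangent cones. It suffices to check this for each factor, and it is clear for the polyhedral ones.

For a second-order cone, a tangent cone to the graph is either a subspace or $\Theta_K$, where $K$ is a half-space, a ray, or the cone itself.

For the semidefinite cone, use the directional derivative of the metric projection at $y+v$; see [20]. In an eigenbasis, it projects the block belonging to $\ker(y+v)$ onto the semidefinite cone and multiplies every other entry by a constant. So the tangent cone to the graph at $(y,v)$ is the orthogonal sum of a subspace and $\Theta_K$, where $K$ is the semidefinite cone of order $\dim\ker(y+v)$.

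Assume (a). The normal cone mapping has closed graph, so there is $c>0$ such that, for all $z\in\Gamma$ near $\bar z$, the pair $H=\nabla h(z)$, $T=T(z;\Gamma)$ satisfies

$$\|H\|\le c,\qquad\|\lambda\|\le c\operatorname{dist}\big(H^*\lambda;N(0;T)\big)\quad\text{for all }\lambda. \tag{4.5}$$

For fixed $T$, the operators satisfying (4.5) form a compact set. Each has a right inverse $\sigma$ of the form (4.4), with some Lipschitz constant $\ell_H$.

If $\|H'-H\|\le1/(2\ell_H)$, then $H'\circ\sigma$ differs from the identity by a $\tfrac12$-Lipschitzian mapping. Hence $\sigma\circ(H'\circ\sigma)^{-1}$ is a $2\ell_H$-Lipschitzian right inverse of $H'$ that vanishes at $0$. Compactness gives one constant for each $T$, and thus one for all tangent cones. Lemma 2.3(ii) yields (b).

Assume (b), and let $\nabla h(\bar z)^*\lambda=\lim n_i$ with $n_i\in\widehat N(z_i;\Gamma)$ and $z_i\to\bar z$. Let $d_i$ be a cluster point of

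$$t^{-1}\big(s_{z_i}(h(z_i)+t\lambda)-z_i\big)\quad\text{as }t\downarrow0.$$

Then $\nabla h(z_i)d_i=\lambda$, $\|d_i\|\le\ell\|\lambda\|$, and $\langle n_i,d_i\rangle\le0$. Consequently

$$\|\lambda\|^2\le\langle\nabla h(z_i)^*\lambda-n_i,d_i\rangle\to0,$$

which proves (a). $\square$

For affine systems, the descent on depth can be performed at infinity. This gives a selection theorem of Michael's type for maps whose values need not be convex or even connected.

**Theorem 4.4 (global selections for affine systems).** *Let $\Gamma=\Omega\times\operatorname{gph}N(\cdot\,;S)$ with nonempty polyhedra $\Omega$ and $S$, and let $H$ be a linear mapping into $\mathbb R^k$. Assume that $p\mapsto\Gamma\cap H^{-1}(p)$ is lower semicontinuous, that is, $H|_\Gamma$ is an open mapping into $\mathbb R^k$. Then there is a continuous piecewise affine $\sigma\colon\mathbb R^k\to\Gamma$ with $H\sigma(p)=p$ for all $p$.*

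**Proof.** The set $\Gamma$ is a finite union of polyhedra, so it has finitely many Fréchet normal cones. Their union $\mathcal N(\Gamma)$ is closed and contains all limiting normals. Openness gives $HT(z;\Gamma)=\mathbb R^k$ at each $z\in\Gamma$, and hence

$$H^*\lambda\in\mathcal N(\Gamma)\Longrightarrow\lambda=0. \tag{4.6}$$

The union of the normal cones of $\Omega$ is the polar of its recession cone $\Omega^\infty$. Thus replacing $\Omega$ by $x_0+\Omega^\infty\subset\Omega$ preserves (4.6). After a translation, we may assume that $\Omega$ is a cone.

Fréchet normals to a Painlevé–Kuratowski limit of closed sets are limits of normals to those sets [19, Exercise 6.18]. So (4.6) passes to limits of translates and dilates of $\Gamma$. We also use Attouch's theorem [19, Theorem 12.35]: epi-convergence of proper closed convex functions to a proper limit implies graph convergence of their subdifferentials. It gives

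$$\Gamma^\infty:=\lim_{t\downarrow0}t\Gamma=\Omega\times\Theta_{S^\infty},$$

a model cone of the same dimension $D$ as $\Gamma$.

Let $F$ be the largest subspace with $\Gamma+F=\Gamma$. We derive the conclusion from (4.6) by downward induction on $\dim F$.

*Case 1: $\Gamma^\infty\cap\ker H\subset F$.* Since $F\subset\operatorname{lin}\Gamma^\infty$, Theorem 3.1 gives $\dim(F\cap\ker H)=D-k$. Let $L$ be the orthogonal projection onto $F\cap\ker H$. All normals to $\Gamma$ are orthogonal to $F$. As in the proof of Theorem 4.1, $(H,L)$ is therefore strongly regular at every point of $\Gamma$.

This mapping is proper on $\Gamma$, because its kernel meets $\Gamma^\infty$ only at $0$. So it is a covering of $\mathbb R^D$. Since $\Gamma$ is connected, it is a homeomorphism. Its inverse is piecewise affine, and we take $\sigma(p):=(H,L)^{-1}(p,0)$.

*Case 2: there is $\zeta=(x,u,v)\in(\Gamma^\infty\cap\ker H)\setminus F$.* Write $\Gamma=\bigcup_iP_i$ with finitely many nonempty polyhedra $P_i$. Then

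$$\Gamma':=\lim_{t\to\infty}(\Gamma-t\zeta)=\bigcup_{\zeta\in P_i^\infty}(P_i+\mathbb R\zeta).$$

We check that $\Gamma'$ has the same form as $\Gamma$. Put $\mu:=\max_S\langle v,\cdot\rangle$, which is finite since $v\in(S^\infty)^\circ$. The set $\operatorname{gph}N(\cdot\,;S)-t(u,v)$ is the subdifferential graph of the function equal to $t(\mu-\langle v,y\rangle)$ on $S-tu$ and to $\infty$ elsewhere.

These functions are nonnegative because $\langle u,v\rangle=0$, and the sets $S-tu$ increase to $S+\mathbb Ru$. So the functions epi-converge to the indicator of the nonempty polyhedron

$$S':=\{y\in S+\mathbb Ru\mid\langle v,y\rangle=\mu\}.$$

Thus $\Gamma'=(\Omega+\mathbb Rx)\times\operatorname{gph}N(\cdot\,;S')$. This set satisfies (4.6) and is invariant under the larger subspace $F+\mathbb R\zeta$. By induction, $H$ has a continuous piecewise affine right inverse $\sigma'$ with values in $\Gamma'$.

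Let $z\in P_i+\mathbb R\zeta$ with $\zeta\in P_i^\infty$, and let $\langle a,\cdot\rangle\le b$ be a defining inequality of $P_i$. If $\langle a,\zeta\rangle=0$, it holds at $z+t\zeta$ for all $t$. Otherwise $\langle a,\zeta\rangle<0$, and it holds there for $t\ge c_0(1+\|z\|)$, with $c_0$ independent of $z$. As $\sigma'$ has linear growth,

$$\sigma(p):=\sigma'(p)+c\,(1+\|p\|_1)\,\zeta$$

takes values in $\Gamma$ when $c$ is large. Since $H\zeta=0$, this is the required right inverse. $\square$

## 5 Mathematical Programs with Equilibrium Constraints

Consider the MPEC with a composite field studied in [14, Corollary 5.6]:

$$\text{minimize }\varphi(x,y)\ \text{ subject to }\ 0\in f(x,y)+\partial\psi(g(x,y)),\quad x\in\Omega. \tag{5.1}$$

Here $X$ and $Y$ are Banach spaces and $f,g\colon X\times Y\to\mathbb R^m$. For a feasible pair $(\bar x,\bar y)$, put $\bar w:=g(\bar x,\bar y)$ and $\bar v:=-f(\bar x,\bar y)$. The qualification conditions of that corollary imply

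$$\big[\,\eta\in\partial^2\psi(\bar w,\bar v)(u),\quad0\in\nabla f(\bar x,\bar y)^*u+\nabla g(\bar x,\bar y)^*\eta+N(\bar x;\Omega)\times\{0\}\,\big]\Longrightarrow u=\eta=0. \tag{5.2}$$

As in [14], $\widehat\partial^+\varphi$ denotes the Fréchet upper subdifferential.

**Theorem 5.1 (consequences of the MPEC qualification condition).** *Let $\Omega$ be convex, and let $\psi$ be a proper convex function with a fully reducible epigraph. Let $f$ and $g$ be strictly differentiable at the feasible point $(\bar x,\bar y)$, and assume (5.2).*

(i) *There is a Lipschitzian mapping $(p,q)\mapsto(x,y)\in\Omega\times Y$, defined near $(0,0)$ and equal to $(\bar x,\bar y)$ there, whose values solve*

$$p\in f(x,y)+\partial\psi\big(g(x,y)+q\big).$$

*Assume further that $X$ and $Y$ are finite-dimensional, that $\Omega$ is cone reducible, and that $f$ and $g$ are $C^1$. Put $d:=\dim\Omega+\dim Y-m$.*

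(ii) *Near $(\bar x,\bar y)$, the feasible set has a relatively open dense subset that is a Lipschitz manifold of dimension $d$. The remainder has Hausdorff dimension at most $d-1$ and is empty if $d=0$.*

(iii) *Let $(\bar x,\bar y)$ be a local solution of (5.1) with finite cost. If $\widehat\partial^+\varphi(\bar x,\bar y)$ contains a neighborhood of $0$ in a subspace $V$, then $\operatorname{codim}V\ge d$.*

**Proof.** By Proposition 2.2, $\operatorname{gph}\partial\psi$ is a complementarity manifold of dimension $m$. On $\Omega\times Y\times\operatorname{gph}\partial\psi$ consider

$$h(x,y,w,v):=\big(f(x,y)+v,\ w-g(x,y)\big)\in\mathbb R^{2m}.$$

With $\lambda=(-u,\eta)$, the qualification condition for $h$ is exactly (5.2). Theorem 4.2, applied to $h-(p,q)$, gives (i).

Under the further assumptions, Theorem 4.1 applies with $D-k=d$. The zero set of $h$ is the graph of $(g,-f)$ over the feasible set, so the two sets are locally bi-Lipschitz equivalent. This proves (ii).

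For (iii), recall from [14, Theorem 3.1(i)] that the negative of every Fréchet upper subgradient at a local minimizer is a Fréchet normal to the feasible set. Hence $V$ is orthogonal to the tangent cone of that set.

By the argument for (4.2), this tangent cone contains the $(x,y)$-projection of $T\cap\ker H$, where $T$ and $H$ linearize the above system. The projection is injective on $\ker H$. By Theorem 4.1 applied to $H$ on $T$, the set $T\cap\ker H$ has dimension $d$. Therefore $\dim V^\perp\ge d$. $\square$

The next example shows that a qualified solution need not be a split point. It also shows that the neighborhoods in Theorem 4.3(b) cannot have a common size.

**Example 5.2 (branching solution sets).** Consider

$$p\in My-(x,x)+N(y;\mathbb R^2_+),\qquad x\ge0,\qquad M:=\begin{pmatrix}1&2\\2&1\end{pmatrix}. \tag{5.3}$$

At the origin, the premise of (2.1) says that $\lambda_1+\lambda_2\ge0$ and that, for each $i$, either $(M\lambda)_i\le0\le\lambda_i$ or $\lambda_i(M\lambda)_i=0$. If $\lambda\ne0$, we may assume by symmetry that $\lambda_1>0$. Then $\lambda_1+2\lambda_2\le0$, so $\lambda_2<0$ and $2\lambda_1+\lambda_2=0$. This contradicts $\lambda_1+\lambda_2\ge0$. Thus the system is qualified.

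For $p=0$, the solutions form the three rays

$$y=(x,0),\qquad y=(0,x),\qquad y=(x/3,x/3),\qquad x\ge0.$$

This set is not a manifold at the origin, which is therefore not a split point.

If $p_1-p_2=\varepsilon>0$, every solution has $y_2=0$ or $y_2\ge\varepsilon$. Indeed, $y_2>0$ gives $2y_1+y_2=p_2+x$, while always $y_1+2y_2\ge p_1+x$. Both cases occur, so these solution sets are disconnected.

Fix $r>0$, and suppose that a continuous selection on $[-2r,2r]^2$ takes the value $(x,y)=(0,0)$ at $p=(-r,-r)$. Follow it along $p=(t+\varepsilon,t)$ for $-r\le t\le r$, with small $\varepsilon>0$. At $t=-r$ we have $p+(x,x)<0$, and so $y=0$. By continuity, $y_2=0$ along the whole segment. At $t=r$ this forces $y_1\ge r$.

Letting $\varepsilon\downarrow0$ gives $y_2=0$ and $y_1\ge r$ at $p=(r,r)$. The symmetric argument gives $y_1=0$ there, a contradiction.

The last example shows that convexity of $\psi$ alone is not enough. Two-sheeted examples of this kind go back to Kummer [11]; see [12, Section 5] for one involving a normal cone mapping.

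**Example 5.3 (a convex potential without selections).** In polar coordinates on $\mathbb R^2=\mathbb C$, let

$$\psi(y):=r^2\cos3\theta+cr^2,\qquad f(y):=-2cy.$$

For large $c$, the function $\psi$ is convex, and its gradient is Lipschitzian. We have

$$f(y)+\nabla\psi(y)=re^{i\theta}(2\cos3\theta-3i\sin3\theta).$$

The argument of this expression has $\theta$-derivative $1-18/(4\cos^23\theta+9\sin^23\theta)\le-1$, and its winding number is $-2$. So $f+\nabla\psi$ is a bi-Lipschitz homeomorphism followed by the angle-doubling map $z\mapsto z^2/|z|$. It is metrically regular at $0$, and hence (5.2) holds with $g(y)=y$ and no control. Its winding number excludes any continuous right inverse near $0$.

We do not know whether Theorems 4.1 and 4.2 remain true for $\operatorname{gph}N(\cdot\,;S)$ when $S$ is cone reducible but its normal cones are not.
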